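# CONTRACTIVE REWEIGHTED LS ITERATIONS REMEMBER A CONSISTENT INITIAL ESTIMATOR DOWN TO ORDER $p/n$

Claude

*Autonomous unpublished manuscript*

He and Portnoy showed that one reweighted least squares step multiplies the error of a slowly converging initial estimator by a constant $\nu$. We show that if $0<\nu<1$ and errors are measured from the associated M estimator, the same law holds for any consistent start and any number of steps, until the error reaches order $p/n$. The remainder has no logarithmic factor. The weight function has compact support and may jump, the error density is Lipschitz and the score has a nonsingular law. The design is either fixed, with $p$ fixed and bounded third moments, or sub-Gaussian with $p=o(n)$. For hard rejection in a model with an intercept, the threshold $p/n$ cannot be lowered. For hard rejection with $p$ fixed, we determine the number of steps to exact termination up to $O_p(1)$. In the location model we also find its asymptotic distribution, for starts that do not depend on the exact positions of the observations near the cut-offs.

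*Key words and phrases.* Linear models, reweighted least squares, Huber-skip estimator, increasing dimension, branching process.

## 1. Introduction.

Suppose that

$$Y_i=x_i'\beta+u_i,\qquad i=1,\ldots,n,\tag{1.1}$$

with $\beta\in\mathbb R^p$ and i.i.d. errors having density $f$. Put $r_i(b)=Y_i-x_i'b$. For a weight function $w$, let $R(b)$ be the least squares (LS) estimator with weights $w(r_i(b))$, setting $R(b)=b$ if it is not unique. An initial estimator $\hat\beta_0$ generates the sequence $\hat\beta_{k+1}=R(\hat\beta_k)$. The standard example, due to Rousseeuw and Leroy (1987), starts from least median of squares (LMS) and uses hard rejection, or "skipping," $w(r)=1\{|r|\le a\}$. Write

$$\psi(u)=uw(u),\qquad \omega=\int wf,\qquad \nu=1+\omega^{-1}\int\psi f'.$$

For fixed $p$ and $\hat\beta_0-\beta=O_p(n^{-\gamma})$ with $0<\gamma<1/2$, He and Portnoy (1992) proved that

$$\hat\beta_1-\beta=\nu(\hat\beta_0-\beta)+o_p(n^{-\gamma}).\tag{1.2}$$

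At $\gamma=1/2$ a linear statistic enters the expansion [Ruppert and Carroll (1980)]. Welsh and Ronchetti (2002) gave higher order expansions for a single step, and Lopuhaä (1999) treated multivariate location and scatter. The closest work on iteration is that of Johansen and Nielsen (2013), continued by Jiao and Nielsen (2017) and Jiao (2026). For skipping with $p$ fixed, these authors obtain a recursion with remainder $o_p(n^{-1/2})$ and deduce that the iterates approach the Huber-skip M estimator to first order. A remainder of that size does not show how long the initial estimator continues to matter, or when the iteration ends. For smooth $w$ and fixed $p$, one can simply differentiate $R$ at its fixed point. For skipping, however, $R$ is piecewise constant, so the factor $\nu$ must disappear at some scale.

We identify that scale as $p/n$. Let $\beta^*$ be an M estimator with score $\psi$. Under the conditions of Section 2, which include $0<\nu<1$, we prove that if $\hat\beta_0-\beta^*=O_p(d_n)$ with $d_n\to0$, then for every sequence $k=k_n$,

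$$\hat\beta_k-\beta^*=\nu^k(\hat\beta_0-\beta^*)+O_p\left(\nu^kd_n^2+\Big(\frac{p\,\nu^kd_n}{n}\Big)^{1/2}+\frac pn\right).\tag{1.3}$$

The initial estimator may depend on the data in any way. For fixed $p$ and $k=1$, the recentered form of (1.2) thus holds for all $0<\gamma<1$, with remainder $O_p(n^{-2\gamma}+n^{-(1+\gamma)/2})$. Section 3 concerns skipping. It shows that, in a model with an intercept, neither the square root term for one step nor the threshold $p/n$ can be improved uniformly over starts. It also shows that for fixed $p$ the iteration stops exactly after

$$\frac{\log(1+n\|\hat\beta_0-\beta^*\|)}{\log(1/\nu)}+O_p(1)$$

steps.

An informal look at the skipped mean explains the threshold. If the estimate moves by $s$, about $n\{f(a)+f(-a)\}s$ observations enter or leave the window. Each pushes the next estimate onward by about $a/(n\omega)$. One change of weight therefore causes, on average,

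$$a\{f(a)+f(-a)\}/\omega=\nu\tag{1.4}$$

changes at the next step. So the constant in (1.2) is the mean offspring number of a branching process. The process decays geometrically while it is large, and dies out when the steps have order $1/n$. Theorem 3.3 makes this precise. The location iteration is also known as Epanechnikov mean shift, for which Huang, Fu and Sidiropoulos (2018) proved finite termination.

REMARKS. (1) The main difficulty is that $\beta^*$ is random. A union bound over its possible positions would cost a factor $\log(n/p)$. We avoid this by using one half of the sample to show that a given position is unlikely to be near $\beta^*$, and the other half to control the fluctuation there. This resembles a discrete Kac–Rice argument. For growing $p$ we also use PAC-Bayesian chaining, an idea of Audibert and Bousquet (2007), with Gaussian perturbations as in Audibert and Catoni (2011).

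(2) As in the theorem of He and Portnoy, $w$ is fixed. Estimated scales and time series regressors, which Johansen and Nielsen allow, are not treated here.

## 2. The expansion about the M estimator.

Neither $f$ nor $w$ depends on $n$. Norms are Euclidean or operator norms, and $q=p/n$. We use the following conditions.

CONDITION F. The density $f$ is Lipschitz.

CONDITION W. The function $w\ge0$ has bounded variation and compact support, $\omega>0$ and $\int\psi f=0$.

CONDITION X. One of the following holds.

(a) The dimension is fixed, the $x_i$ are nonrandom, $\sum\|x_i\|^3=O(n)$ and $n^{-1}\sum x_ix_i'$ has a positive definite limit.

(b) $p=o(n)$, and the $x_i$ are i.i.d. and independent of the errors. Also $Ex_ix_i'=I$, and $E\exp\{c(x_i'v)^2\}\le2$ for a constant $c>0$ and all unit vectors $v$.

CONDITION M. $0<\nu<1$, and the law of $\psi(u_1)$ has a nonzero absolutely continuous part.

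CONDITION I. $\|\hat\beta_0-\beta\|=o_p(1)$.

REMARK. An intercept is allowed in X(b). For skipping, Conditions W and M hold if, for example, $f$ is symmetric and nonincreasing on $[0,a]$ with $f(0)>f(a)>0$.

Conditions F, W and X are assumed throughout. Let $\rho(u)=\int_0^u\psi$ and $M(b)=\sum\rho(r_i(b))$, and define

$$S_J(b)=\frac1n\sum_{i\in J}x_i\psi(r_i(b)),\qquad A(b)=\frac1n\sum_{i=1}^nx_ix_i'w(r_i(b)).$$

The subscript is dropped when $J=\{1,\ldots,n\}$. Thus $R(b)=b+A(b)^{-1}S(b)$. Fix a sufficiently small constant $r_0>0$. A *root* is a point within $r_0$ of $\beta$ that is a zero of $S$ or a local minimum of $M$. We let $\beta^*$ be any measurable choice of root, defined arbitrarily if there is none.

In the proofs we translate so that $\beta=0$ and take $n$ large. Under X(a) we also change coordinates so that $n^{-1}\sum x_ix_i'=I$, which alters norms by bounded factors. The letters $c,C$ denote positive constants independent of $n$ and $p$, and $B(b,d)$ is a closed ball. Put

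$$\kappa=(1-\nu)\omega,\qquad \bar S_J(b)=ES_J(b),\qquad \tilde S_J=S_J-\bar S_J,$$

$$Z_J(b,d)=\sup_{\|h\|\le d}\|\tilde S_J(b+h)-\tilde S_J(b)\|.$$

The function $t\mapsto E\psi(u_1-t)$ vanishes at zero. Its derivative $-\int f(r+t)\,d\psi(r)$ is bounded and Lipschitz, and equals $-\kappa$ at zero. Also $t\mapsto Ew(u_1-t)$ is bounded and Lipschitz. Since $n^{-1}\sum E|x_i'v|^3\le C\|v\|^3$, Hölder's inequality gives

$$\bar S(0)=0,\qquad \|\nabla\bar S(b)+\kappa I\|+\|EA(b)-\omega I\|\le C\min(\|b\|,1).\tag{2.1}$$

Three lemmas precede the theorem. The first concerns a nonrandom center.

LEMMA 2.1. (i) $\sup_b\|A(b)-EA(b)\|=O_p(q^{1/3})$.

(ii) *For each $H\ge1$ there is $C_H$ such that, for all $J$, $b$, $d\ge q$ and $\lambda\ge C_H$,*

$$H^p\,\mathbb P\{Z_J(b,d)>\lambda(qd)^{1/2}\}\le C_H\lambda^{-2}.$$

PROOF. By bounded variation, there are finite signed measures with

$$\psi(r)=\int1\{r\ge t\}\mu_1(dt)+\int1\{r>t\}\mu_2(dt),\tag{2.2}$$

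and likewise for $w$. By Minkowski's inequality, moment bounds need only be proved for single indicators, uniformly in $t$. For either kind of indicator, the vectors $(1\{r_i(\theta)\ge t\})_{i\le n}$, $\theta\in\mathbb R^p$, form a class of VC dimension at most $p$.

Assume X(a). For independent random signs $\epsilon_i$, the entropy bound for VC classes [van der Vaart and Wellner (1996), Sections 2.2 and 2.6] gives

$$E_\epsilon\sup_\theta\Big|\sum\epsilon_ic_i1\{r_i(\theta)\ge t\}\Big|^2\le Cp\sum c_i^2.$$

Symmetrize and take $c_i=x_{ij}x_{il}$. This proves (i), because $\sum\|x_i\|^4\le(\sum\|x_i\|^3)^{4/3}\le Cn^{4/3}$. Next take $c_i=x_{ij}1\{i\in J,\ |r_i(b)-t|\le d\|x_i\|\}$. Then $E\sum c_i^2\le Cnd$, so $EZ_J(b,d)^2\le Cd/n$. This proves (ii).

From now on assume X(b). There are at most $(e/q)^p$ indicator vectors, and the unit sphere has a $1/4$-net of size $9^p$. For unit $v$ and $0<\alpha\le c$, we have $E\cosh\{\alpha(x_i'v)^2\}\le e^{C\alpha^2}$. Symmetrization and the exponential bound for a maximum give

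$$E\sup_b\|A(b)-EA(b)\|\le C\{\alpha+\alpha^{-1}q\log(e/q)\}.$$

Taking $\alpha=q^{1/3}$ proves (i).

For (ii), let $s_j=2^{-j}d$ for $0\le j\le m$, where $q\le s_m<2q$. Let $g\sim N(0,I/p)$, and let $E_g$ integrate over $g$ alone. We first derive a general bound. Fix a unit vector $v$, and suppose that $\Delta_i(\theta)=\Delta(\theta,x_i,u_i)$ satisfies

$$|\Delta_i(\theta)|\le C,\qquad E\big[\{E(|\Delta_i(\theta)|\mid x_i)\}^2\big]\le\sigma(\theta)^2.$$

Let $\xi_i$ be $(x_i'v)\Delta_i(\theta)$ or $|x_i'v|\Delta_i(\theta)$, and put $U(\theta)=n^{-1}\sum_J(\xi_i-E\xi_i)$. The Cauchy–Schwarz inequality gives $E|\xi_i|^k\le k!C^k\sigma(\theta)$ for $k\ge1$. Hence

$$E\exp\{n\alpha U(\theta)-Cn\alpha^2\sigma(\theta)\}\le1,\qquad 0<\alpha\le c.$$

Integrate over $\theta\sim P_0=N(b,d^2I/p)$ and apply Markov's inequality. Then use the variational inequality $\int\phi\,dP_1\le\mathrm{KL}(P_1\|P_0)+\log\int e^\phi dP_0$, with $P_1$ the law of $\theta_j=b+h+s_jg$. For $\|h\|\le d$, the divergence is at most $p/2+p\log(d/s_j)\le(j+1)p$. So with probability at least $1-e^{-t}$, simultaneously for all such $h$,

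$$E_gU(\theta_j)\le C\alpha E_g\sigma(\theta_j)+\frac{(j+1)p+t}{n\alpha}.$$

If $E_g\sigma(\theta_j)\le Cs_j$, choose $\alpha=c(q/s_j)^{1/2}$ and $t=(j+1)\lambda p$ with $\lambda\ge1$. This gives

$$\mathbb P\Big\{\sup_{\|h\|\le d}E_gU(\theta_j)>C\lambda(j+1)(qs_j)^{1/2}\Big\}\le e^{-(j+1)\lambda p}.\tag{2.3}$$

Now put $S^s(\theta)=E_gS_J(\theta+sg)$. Since $s_{j-1}^2=s_j^2+3s_j^2$,

$$\begin{aligned}S_J(b+h)-S_J(b)={}&E_g\{S_J(\theta_0)-S_J(b)\}+\sum_{j=1}^mE_g\{S_J(\theta_j)-S^{\sqrt3s_j}(\theta_j)\}\\&+\{S_J(b+h)-S^{s_m}(b+h)\}.\end{aligned}$$

By (2.2), $E|\psi(u_1-t)-\psi(u_1-t')|\le C|t-t'|$. After centering and multiplying by $v'$, we may therefore apply (2.3) to the first term with $\sigma(\theta)=C\|\theta-b\|$, and to the $j$th summand with $\sigma=Cs_j$.

For the last term, let $\mu=|\mu_1|+|\mu_2|$ and $\zeta\sim N(0,1)$. Since $e^{-y^2/2}\le3\mathbb P\{|\zeta-y|\le1\}$ for all $y$, we have for $\tau>0$

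$$E|\psi(r)-\psi(r-\tau\zeta)|\le\int e^{-(r-t)^2/(2\tau^2)}\mu(dt)\le3E\mu\{t:|r-\tau\zeta-t|\le\tau\}.$$

With $\tau_i=s_m\|x_i\|p^{-1/2}$, it follows that

$$|v'\{S_J(b+h)-S^{s_m}(b+h)\}|\le\frac3n\sum_JE_g\,|x_i'v|\,\mu\{t:|r_i(\theta_m)-t|\le\tau_i\}.$$

The right side has expectation at most $Cs_m\le C(qd)^{1/2}$, and (2.3) applies to its centered version with $\sigma=Cs_m$.

Finally, $\sum(j+1)s_j^{1/2}\le Cd^{1/2}$. A union bound over the terms and over a $1/2$-net of $5^p$ unit vectors yields

$$\mathbb P\{Z_J(b,d)>C\lambda(qd)^{1/2}\}\le4(5e^{-\lambda})^p,$$

which implies (ii). □

Split the indices into nonrandom sets $J_1,J_2$ with $\|n^{-1}\sum_{J_l}Ex_ix_i'-I/2\|\to0$. Under X(a) such a split exists: since $\sum\|x_i\|^4=o(n^2)$, a random split has this property in probability.

LEMMA 2.2. *Under Condition M, for $l=1,2$, $\|b\|\le r_0$, $z\ge q$ and $y\in\mathbb R^p$,*

$$\mathbb P\{\|S_{J_l}(b)-y\|\le z\}\le(Czq^{-1/2})^p.$$

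PROOF. Choose a Borel set $D$ with $\mathbb P\{\psi(u_1)\in D\}>0$ on which the law of $\psi(u_1)$ has a bounded density. For small $c_0>0$, the set $\mathcal A=\psi^{-1}(D)\cap\{f\ge2c_0\}$ has positive finite measure. Moreover, $\psi$ maps the uniform law on $\mathcal A$ to a law with bounded density.

By Condition F, there is $t_0>0$ such that the conditional density of $r_i(b)$ is at least $c_0$ on $\mathcal A$ whenever $|x_i'b|\le t_0$. Each such residual, $i\in J_l$, can thus be generated as a mixture: with probability $\pi=c_0|\mathcal A|$ it is *marked* and drawn uniformly from $\mathcal A$. Let $\Sigma=n^{-1}\sum_{\rm marked}x_ix_i'$. The third moment bound gives, for small $r_0$,

$$E\Sigma\succeq\pi\{1/2-o(1)-Cr_0/t_0\}I\succeq(\pi/3)I.$$

Let $\eta_n$ be the supremum over $b$ of the probability that $\Sigma\succeq(\pi/4)I$ fails. Under X(a), Hoeffding's inequality gives $\eta_n\le C\exp(-cn^{2/3})$. Under X(b), Bernstein's inequality and a net give $\eta_n\le2\cdot9^pe^{-cn}$. As $p\log(1/q)=o(n)$, in both cases

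$$\eta_n(Hq^{-1/2})^p\to0\quad\text{for every constant }H.\tag{2.4}$$

Condition on the design, the marks and all unmarked residuals, and suppose $\Sigma\succeq(\pi/4)I$. Up to a translation, $S_{J_l}(b)=n^{-1/2}\Sigma^{1/2}V'\xi$, where $V'V=I_p$ and $\xi$ has independent coordinates with bounded densities. Theorem 1.1 of Rudelson and Vershynin (2015) states that if independent coordinates have densities bounded by $C_0$, then every $p$-dimensional orthogonal projection has density bounded by $(CC_0)^p$. A ball of radius $z$ has volume at most $(Czp^{-1/2})^p$. The conditional probability is therefore at most $(Czq^{-1/2})^p$, and (2.4) absorbs $\eta_n$. □

The next lemma moves the center to $\beta^*$ at the cost of a constant only.

LEMMA 2.3. *Assume Condition M, and let $\varepsilon>0$. There are constants $K,C$ and events $G=G_n$, with $\mathbb P(G)\ge1-\varepsilon$ for large $n$, on which a root exists and*

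$$\|\beta^*\|\le Kq^{1/2},\qquad \sup_b\|A(b)-EA(b)\|\le Kq^{1/3},$$

$$\|S(b)\|\le C(\|b-\beta^*\|+q)\quad\text{for all }b.\tag{2.5}$$

*Moreover, $E[Z(\beta^*,d);G]\le C\{(qd)^{1/2}+q\}$ for all $d>0$.*

PROOF. (i) We have $M(b+tv)-M(b)=-n\int_0^tv'S(b+sv)\,ds$. Hence, for every $v$, each neighborhood of a root contains a point $b_1$ with $v'S(b_1)\le0$. Taking $v=S(b)$ gives $\|S(b)\|\le\|S(b)-S(b_1)\|$. By (2.1),

$$\|S(b)\|\le Cd+2Z(\beta^*,d)\qquad\text{for }b\in B(\beta^*,d).\tag{2.6}$$

Apply Lemma 2.1 at $b=0$ and $d=2^jq^{1/2}$, $j\ge0$, with $\lambda=(\kappa/8)(d/q)^{1/2}$. Except with probability $O(q^{1/2})$, we get $Z(0,d)\le\kappa d/4$ for all $d\ge q^{1/2}$. Also $E\|S(0)\|^2\le Cq$. Thus, for small $r_0$ and large $K$, there is an event $G_0$ of probability at least $1-\varepsilon/2$ on which the stated bound for $A$ holds and

$$\|S(b)+\kappa b\|\le\tfrac34\kappa\|b\|\qquad\text{for }Kq^{1/2}\le\|b\|\le2r_0.$$

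In this annulus $M$ increases strictly along rays. Its minimum over $B(0,2r_0)$ is therefore attained at a root. No root $b$ can have $\|b\|>Kq^{1/2}$, since $v=-b$ would give $v'S>0$ throughout a neighborhood of $b$.

(ii) Let $Z^*(d)=Z(\beta^*,d)$ on $G_0$, and $Z^*(d)=0$ elsewhere. For $d\ge q$, let $\mathcal N_d$ be a $d$-net of $B(0,Kq^{1/2})$ of size at most $(1+2Kq^{1/2}/d)^p$. For any constant $C$,

$$|\mathcal N_d|\min\{1,(Cdq^{-1/2})^p\}\le(1+2KC)^p.\tag{2.7}$$

Suppose that $Z^*(d)>\lambda(qd)^{1/2}$ and $Z^*(2d)\le2d$, and take $b\in\mathcal N_d$ within $d$ of $\beta^*$. By (2.6), $\|S(b)\|\le Cd$. Since $Z^*(d)\le2Z(b,2d)$, we also have $Z_{J_l}(b,2d)>\lambda(qd)^{1/2}/4$ for some $l$.

For fixed $b$ and $l$, the latter event depends only on the observations in $J_l$. Given those observations, Lemma 2.2 applied to the other half bounds the probability that $\|S(b)\|\le Cd$. Summing over $b$ and $l$, and using (2.7) and Lemma 2.1(ii), we obtain

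$$\mathbb P\{Z^*(d)>\lambda(qd)^{1/2},\ Z^*(2d)\le2d\}\le C\lambda^{-2},\qquad\lambda\ge C.\tag{2.8}$$

(iii) Put $d_j=2^jq$. For each sample, $Z^*$ is a bounded function of $d$. So if $Z^*(d_j)>d_j$ for some $j\ge j_0$, there is a largest such $j$. By (2.8) with $\lambda=2^{j/2}$, this has probability at most $C2^{-j_0}$, which is less than $\varepsilon/2$ for a large constant $j_0$.

Let $G$ be the part of $G_0$ where $Z^*(d_j)\le d_j$ for all $j\ge j_0$. On $G$ we have $Z^*(d)\le C(d+q)$ for all $d$, so (2.6) gives (2.5). Integrating (2.8) gives $E[Z^*(d_j);G]\le C(qd_j)^{1/2}$ for $j\ge j_0$. Monotonicity in $d$ completes the proof. □

We can now state the main result. Define the largest one-step remainder within distance $d$ by

$$\Gamma(d)=\sup_{\|b-\beta^*\|\le d}\|R(b)-\beta^*-\nu(b-\beta^*)\|,$$

and write $h_k=\hat\beta_k-\beta^*$.

THEOREM 2.1. *Assume Conditions F, W and X, and let $0<d_n\to0$.*

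(i) *Put $\Psi_n=(\omega\sum Ex_ix_i')^{-1}\sum x_i\psi(u_i)$. If $d_n\ge q^{1/2}$, then*

$$\sup_{\|b-\beta\|\le d_n}\|R(b)-\beta-\nu(b-\beta)-\Psi_n\|=O_p\big(d_n^2+(qd_n)^{1/2}\big).$$

(ii) *Under Condition M, a root exists with probability tending to one, $\beta^*-\beta=O_p(q^{1/2})$ and*

$$\Gamma(d_n)=O_p\big(d_n^2+(qd_n)^{1/2}+q\big).$$

(iii) *Under Conditions M and I, for every $\eta>0$,*

$$\sup_{k\ge0}\big(\|h_k-\nu^kh_0\|-\eta\nu^k\|h_0\|\big)_+=O_p(p/n).\tag{2.9}$$

*If also $h_0=O_p(d_n)$, then (1.3) holds for every nonrandom sequence $k=k_n$.*

PROOF. For any center $b_0$,

$$R(b)-b_0-\nu(b-b_0)=\omega^{-1}\{S(b)+\kappa(b-b_0)\}+\{A(b)^{-1}-\omega^{-1}I\}S(b).\tag{2.10}$$

If $\sup\|A-EA\|\le Kq^{1/3}$ and $\|b\|\le2r_0$, then by (2.1) the inverse exists and $\|A(b)^{-1}-\omega^{-1}I\|\le C(\|b\|+q^{1/3})$. We also use

$$q^{1/3}d=(d^2)^{1/3}\{(qd)^{1/2}\}^{2/3}\le d^2+(qd)^{1/2}.\tag{2.11}$$

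For (i), take $b_0=0$. Uniformly for $\|b\|\le d_n$, (2.1) and Lemma 2.1 give

$$S(b)=S(0)-\kappa b+O_p\big(d_n^2+(qd_n)^{1/2}\big)=O_p(d_n).$$

Since $\Psi_n=S(0)/\omega$, the assertion follows from (2.10) and (2.11).

For (ii), take $b_0=\beta^*$ and work on $G$. For $\|b-\beta^*\|\le d\le r_0$, (2.1) and (2.5) give

$$\|S(b)+\kappa(b-\beta^*)\|\le Cq+C(d+q^{1/2})d+Z(\beta^*,d).$$

The last term of (2.10) has norm at most $C(d+q^{1/3})(d+q)$. By Lemma 2.3 and (2.11),

$$E[\Gamma(d);G]\le C\{d^2+(qd)^{1/2}+q\},\qquad0<d\le r_0.\tag{2.12}$$

This proves (ii).

For (iii), we may take $\eta\le1$. Put $t_k=\nu^k\|h_0\|$. Telescoping gives

$$\|h_k-\nu^kh_0\|\le\sum_{j<k}\nu^{k-1-j}\Gamma(\|h_j\|).\tag{2.13}$$

For $L\ge1$ and $r\le r_0$, let $\Lambda=\int_{Lq}^r\Gamma(s)s^{-2}ds$. By (2.12), $E[\Lambda;G]\le C(r+L^{-1/2})$. Choose $r$ small and $L$ large. Then, with probability at least $1-2\varepsilon$,

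$$\Lambda\le\eta\nu(1-\nu)^2/2\qquad\text{and}\qquad2t_0\le\nu r.$$

Since $\Gamma$ is nondecreasing, $(1-\nu)\Gamma(t)/t\le\int_t^{t/\nu}\Gamma(s)s^{-2}ds$. The intervals $(2t_j,2t_j/\nu)$ are disjoint, so

$$\sum_{j:\,t_j\ge Lq}\frac{\Gamma(2t_j)}{t_{j+1}}\le\eta,\qquad\Gamma(2Lq)\le(1-\nu)2Lq.$$

Let $m$ be the first index with $t_m<Lq$. Because $\nu^{k-1-j}=t_k/t_{j+1}$, the first inequality and induction in (2.13) give $\|h_k-\nu^kh_0\|\le\eta t_k$ and $\|h_k\|\le2t_k$ for $k\le m$. The second shows that $R$ maps $B(\beta^*,2Lq)$ into itself. Hence $\|h_k-\nu^kh_0\|\le3Lq$ for $k\ge m$, which proves (2.9).

Finally, suppose $h_0=O_p(d_n)$. For a large constant $L'$, with probability as close to one as desired, $\|h_j\|\le L'(\nu^jd_n+q)$ for all $j$. Substitute these nonrandom bounds in (2.13). By (2.12), the resulting sum has expectation on $G$ at most

$$C\sum_{j<k}\nu^{k-j}\{\nu^{2j}d_n^2+(q\nu^jd_n)^{1/2}+q\}\le C\{\nu^kd_n^2+(q\nu^kd_n)^{1/2}+q\}.$$

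This gives (1.3). □

REMARK. Since $\Psi_n=O_p(q^{1/2})$, part (i) contains (1.2). He and Portnoy's density need only be locally Lipschitz. Their conditions give $\max_i|x_i'(\hat\beta_0-\beta)|=o_p(1)$, however, so $f$ may be altered outside a neighborhood of the support of $w$.

## 3. Sharpness and termination for skipping.

In this section $w(r)=1\{|r|\le a\}$, and Conditions F, W, X and M hold. Integration by parts gives (1.4), so $f(a)+f(-a)>0$.

THEOREM 3.1. *Suppose the model has an intercept. For each $\varepsilon>0$ there are $c,L>0$ such that, whenever $Lq\le d_n=o(q^{1/3})$,*

$$\liminf_n\mathbb P\{\Gamma(d_n)\ge c(qd_n)^{1/2}\}\ge1-\varepsilon.$$

Thus Theorem 2.1(ii) gives the exact order in this range. At $d_n=Lp/n$, the remainder has the same order as the leading term.

PROOF. Put $d=d_n/2$. In our coordinates there is a unit vector $v_0$ with $x_i'v_0=1$ for all $i$. For fixed $\|b\|\le Kq^{1/2}$, let

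$$D=n\{S(b+dv_0)-S(b)\}=\sum x_i\Delta_i,\qquad\Delta_i=\psi(r_i(b)-d)-\psi(r_i(b)).$$

Given $x_i$, the first and third absolute moments of $\Delta_i$ are at most $Cd$. If $|x_i'b|$ is below a small constant, then $|\Delta_i|\ge a/2$ with conditional probability at least $cd$, and so $\operatorname{Var}(\Delta_i\mid x_i)\ge cd$. The third moment bound on the design now gives

$$\sum\operatorname{Var}(\theta'x_i\Delta_i)\ge cnd\|\theta\|^2,\qquad\sum E|\theta'x_i\Delta_i|^3\le Cnd\|\theta\|^3.$$

For any real random variable $\xi$, $|Ee^{i\xi}|^2\le1-\operatorname{Var}\xi+\frac43E|\xi|^3$. The characteristic function of $D$ therefore satisfies $|\varphi(\theta)|\le\exp(-cnd\|\theta\|^2)$ for $\|\theta\|\le c$. With $\zeta\sim N(0,I_p)$, for any $y$ and $\delta>0$,

$$\begin{aligned}\mathbb P\{\|D-y\|\le n\delta(qd)^{1/2}\}&\le e^{p/2}E\exp\{-\|D-y\|^2/(2\delta^2nd)\}\\&\le e^{p/2}E\big|\varphi\big(\zeta/(\delta\sqrt{nd})\big)\big|\\&\le e^{p/2}\big\{(1+2c/\delta^2)^{-p/2}+2^{p/2}e^{-c\delta^2nd}\big\}.\end{aligned}$$

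Since $nd\ge Lp/2$, this is at most $(C\delta)^p$ if $L$ is large enough in terms of $\delta$.

In the proof of Lemma 2.2, take $\mathcal A$ to be a closed subinterval of $(-a,a)$ on which $f>0$. Every marked observation then has $\Delta_i=-d$, so $D$ is determined by the conditioning variables in that proof. Consequently,

$$\mathbb P\{\|S(b)\|\le Cd,\ \|D/n+\kappa dv_0\|\le\delta(qd)^{1/2}\}\le(C\delta)^p\min\{1,(Cdq^{-1/2})^p\}+\eta_n.$$

By (2.4) and (2.7), the sum over $b\in\mathcal N_d$ is at most $(C\delta)^p+o(1)$. This can be made arbitrarily small by the choice of $\delta$.

On $G$, a net point $b$ within $d$ of $\beta^*$ has $\|S(b)\|\le Cd$. Outside the events just bounded, subtracting (2.10) at $b$ from (2.10) at $b+dv_0$ gives

$$\delta(qd)^{1/2}<\|D/n+\kappa dv_0\|\le2\omega\Gamma(2d)+C(d+q^{1/3})d.$$

The last term is $o((qd)^{1/2})$, and the assertion follows. □

Now let $T=\min\{k\ge0:\hat\beta_{k+1}=\hat\beta_k\}$.

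THEOREM 3.2. *If $p$ is fixed and Condition I holds, then*

$$T=\frac{\log(1+n\|\hat\beta_0-\beta^*\|)}{\log(1/\nu)}+O_p(1).$$

PROOF. Let $m$ be the first index with $\nu^m\|h_0\|\le q$. It differs from the displayed ratio by a bounded amount. By (2.9), $\sup_{k\ge m}\|h_k\|=O_p(q)$.

Let $N_J(b,d)$ count the $i\in J$ with $\big||r_i(b)|-a\big|\le d\|x_i\|$. Then $EN_J(b,d)\le Cnd$. On $G$, for $d\ge q$,

$$N(\beta^*,d)\le\sum_{b\in\mathcal N_d}\sum_{l=1}^2N_{J_l}(b,2d)\,1\{\|S(b)\|\le Cd\}.$$

Condition on the observations in $J_l$, and apply Lemma 2.2 and (2.7). This gives $E[N(\beta^*,d);G]\le Cnd$. The map $R$ takes at most $2^{N(\beta^*,d)}$ values on $B(\beta^*,d)$. Hence only $O_p(1)$ distinct iterates occur after step $m$.

With $w_i=w(r_i(b))$, the quadratic $\frac12\sum\{w_ir_i(\cdot)^2+(1-w_i)a^2\}$ majorizes $M$ and equals $M$ at $b$. When $A(b)$ is invertible, its unique minimizer is $R(b)$. So $M(R(b))<M(b)$ unless $R(b)=b$. Cycles are therefore impossible, and $T\le m+O_p(1)$.

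Conversely, $h_{T+1}=h_T$ and (2.9) with $\eta=(1-\nu)/4$ imply $\nu^T\|h_0\|=O_p(q)$. Thus $T\ge m-O_p(1)$. □

In the location model the bounded term can be described. Let $\pi_0=0$ and $\pi_{l+1}=\exp\{-\nu(1-\pi_l)\}$. Then $\pi_l$ is the probability that a Galton–Watson process with one ancestor and Poisson($\nu$) offspring is extinct by generation $l$. The classical Kolmogorov constant

$$c_\nu=\lim_{l\to\infty}\nu^{-l}(1-\pi_l)$$

exists and is positive, because $1-\pi_{l+1}=\nu(1-\pi_l)\{1-O(\nu^l)\}$.

THEOREM 3.3. *Let $p=1$, $x_i\equiv1$ and $f(a)f(-a)>0$. Assume Condition I, and that $n|\hat\beta_0-\beta^*|\to\infty$ in probability. For some $\tau\in(0,a)$, censor the errors by replacing each $u_i$ within $\tau$ of $a$ or $-a$ by that point. Suppose that, with probability tending to one, $\hat\beta_0$ equals a function of the censored errors. Then*

$$\sup_{k\ge0}\left|\mathbb P\{T\le k\}-E\exp\Big\{-\frac{c_\nu(1-\nu)\omega}{a}\,n\nu^k|\hat\beta_0-\beta^*|\Big\}\right|\to0.$$

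PROOF. (i) We may assume that $\hat\beta_0$ is a function of the censored errors. Put $s_j=|\hat\beta_{j+1}-\hat\beta_j|$ and $z_j=n\omega s_j/a$. By Theorem 2.1, $\sup_j|\hat\beta_j|=o_p(1)$ and $z_0=(\kappa/a)n|h_0|\{1+o_p(1)\}$. Also, for each $\eta>0$,

$$\sup_j\big(|z_j-\nu^jz_0|-\eta\nu^jz_0\big)_+=O_p(1).\tag{3.1}$$

Let $W_j=\{i:|u_i-\hat\beta_j|\le a\}$. Since $\sum_{W_j}(u_i-\hat\beta_{j+1})=0$,

$$|W_{j+1}|(\hat\beta_{j+2}-\hat\beta_{j+1})=\sum_{W_{j+1}\setminus W_j}(u_i-\hat\beta_{j+1})+\sum_{W_j\setminus W_{j+1}}(\hat\beta_{j+1}-u_i).\tag{3.2}$$

Let $N_j$ be the number of terms on the right. When $s_j<a$, each term has the sign of $\hat\beta_{j+1}-\hat\beta_j$ and has absolute value within $s_j$ of $a$. The path is thus monotone with probability tending to one and, uniformly in $j$,

$$z_{j+1}=N_j\{1+o_p(1)\}.\tag{3.3}$$

(ii) Observations that later leave the window have already contributed to $\hat\beta_1$. We next remove this dependence. Choose $\delta_n\to0$ so slowly that $n^{1/2}\delta_n\to\infty$ and $\sup_j|\hat\beta_j|=o_p(\delta_n)$. With probability tending to one, the points $\hat\beta_0\pm a$ cut $U=\{u:||u|-a|\le\delta_n\}$ into four intervals. Fix a fifth, closed interval $V\subset(a-\tau,a)$ on which $f>0$.

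Let $\mathcal F$ record the censored errors, which of the five intervals (if any) contains each $u_i$, and the values of all errors outside them. Given $\mathcal F$, the remaining errors are independent, with densities proportional to $f$ on their intervals. We can write

$$|W_0|\hat\beta_1=\Sigma_0+\Sigma_U+\Sigma_V.$$

Here $|W_0|$ and $\Sigma_0$ are $\mathcal F$-measurable, $\Sigma_V$ is the sum of the errors in $V$, and $\Sigma_U$ is the conditionally centered sum of the retained errors in $U$. The conditional variance of $\Sigma_U$ is at most $4n\delta_n^2$, so $\Sigma_U=o_p(n^{1/2})$.

Each summand of $\Sigma_V$ can be generated so that it is uniform on $V$ with a fixed positive probability. With probability tending to one, at least $cn$ summands are uniform. Their sum has a unimodal density bounded by $Cn^{-1/2}$, so a shift by $t$ changes its law by at most $C|t|n^{-1/2}$ in total variation. Deleting $\Sigma_U$ therefore changes the joint law of $\mathcal F$, the errors in $U$ and $\hat\beta_1$ by $o(1)$ in total variation.

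These variables determine the whole path through (3.2), as long as it stays in $(-\delta_n,\delta_n)$. We may hence assume that $\hat\beta_1$ is conditionally independent of the errors in $U$, with later iterates defined by (3.2). Monotonicity, (3.1) and (3.3) remain valid.

(iii) Let $\mathcal F_j$ record $\mathcal F$, $\hat\beta_1$ and the observations passed by the ends of the window as its center moves from $\hat\beta_0$ to $\hat\beta_j$. Then $z_j$ is $\mathcal F_j$-measurable. Given $\mathcal F_j$, the errors in $U$ lying ahead of either end are independent, with density proportional to $f$ on the part of the interval not yet passed. That part has probability of order $\delta_n$. The empirical c.d.f. has uniform error $O_p(n^{-1/2})$, so the number of these errors is $n\{1+o_p(1)\}$ times that probability.

It follows that on $\{z_j\le H\}$, for fixed $H$, the conditional law of $N_j$ is that of a sum of two independent binomial variables. Their success probabilities are $o_p(1)$, and their total mean is

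$$n\{f(a)+f(-a)\}s_j\{1+o_p(1)\}=\nu z_j+o_p(1).$$

This law is within $o_p(1)$ of Poisson($\nu z_j$) in total variation. If $N$ is Poisson($\nu z$), then $\mathbb P\{N=0\}=\pi_1^z$ and $E\pi_l^N=\pi_{l+1}^z$. Using (3.3) and induction on $l\ge1$, we obtain, for every sequence $j=j_n$ and all fixed $l,H$,

$$\big(\mathbb P\{z_{j+l}=0\mid\mathcal F_j\}-\pi_l^{z_j}\big)1\{z_j\le H\}=o_p(1).\tag{3.4}$$

(iv) It suffices to prove the assertion along an arbitrary sequence $k=k_n$. Note that $T\le k$ if and only if $z_k=0$. If $k_n$ is bounded, both terms in the theorem tend to zero. Passing to subsequences, we may therefore assume $k_n\to\infty$.

Put $y=\nu^kz_0$, which is $\mathcal F_0$-measurable. By (3.1), $\limsup_n\mathbb P\{z_k=0,\ y>H\}\to0$ as $H\to\infty$. On $\{y\le H\}$,

$$|\nu^lz_{k-l}-y|\le\eta H+\nu^lO_p(1),$$

where the $O_p(1)$ term does not depend on $l$. In particular, $z_{k-l}$ is bounded in probability there for fixed $l$, and (3.4) gives

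$$\mathbb P\{z_k=0,\ y\le H\}=E\big[\pi_l^{z_{k-l}};\,y\le H\big]+o(1).$$

Now $-\nu^{-l}\log\pi_l\to c_\nu$. Letting $n\to\infty$, $l\to\infty$, $\eta\to0$ and $H\to\infty$, in that order, shows that $\mathbb P\{T\le k\}=Ee^{-c_\nu y}+o(1)$. The expansion of $z_0$ in (i) completes the proof. □

REMARKS. (1) Suppose $p$ is fixed and $n^\gamma(\hat\beta_0-\beta)$ converges in law to $\xi$, where $0<\gamma<1/2$ and $\mathbb P\{\xi=0\}=0$. By (2.9), $\hat\beta_k$ is root-$n$ consistent if and only if $k\ge(1/2-\gamma)\log n/\log(1/\nu)-O(1)$. Termination takes $(1-\gamma)\log n/\log(1/\nu)+O_p(1)$ steps. At the LMS rate $\gamma=1/3$ [Kim and Pollard (1990)], this is asymptotically four times as many. In Theorem 3.3 one may then replace $n|\hat\beta_0-\beta^*|$ by $n^{1-\gamma}|\xi|$, so the law of $T$ is asymptotically a mixture of discretized Gumbel laws.

(2) The LMS location estimator is the midpoint of the shortest half of the sample. It satisfies the censoring hypothesis when $f$ is symmetric and strictly decreasing on $[0,\infty)$ and $a$ is not its upper quartile. Indeed, the ends of the shortest half converge to the quartiles. For small $\tau$, it is therefore, with probability tending to one, the shortest half whose ends lie outside the censored zones, and that interval can be found from the censored errors.

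## REFERENCES

AUDIBERT, J.-Y. and BOUSQUET, O. (2007). Combining PAC-Bayesian and generic chaining bounds. *J. Mach. Learn. Res.* **8** 863–889.

AUDIBERT, J.-Y. and CATONI, O. (2011). Robust linear least squares regression. *Ann. Statist.* **39** 2766–2794.

HE, X. and PORTNOY, S. (1992). Reweighted LS estimators converge at the same rate as the initial estimator. *Ann. Statist.* **20** 2161–2167.

HUANG, K., FU, X. and SIDIROPOULOS, N. D. (2018). On convergence of Epanechnikov mean shift. *Proc. AAAI Conf. Artificial Intelligence* **32**. arXiv:1711.07441.

JIAO, X. (2026). A simple robust procedure in instrumental variables regression. arXiv:2607.26960.

JIAO, X. and NIELSEN, B. (2017). Asymptotic analysis of iterated 1-step Huber-skip M-estimators with varying cut-offs. In *Analytical Methods in Statistics* 23–52. Springer, Cham.

JOHANSEN, S. and NIELSEN, B. (2013). Outlier detection in regression using an iterated one-step approximation to the Huber-skip estimator. *Econometrics* **1** 53–70.

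KIM, J. and POLLARD, D. (1990). Cube root asymptotics. *Ann. Statist.* **18** 191–219.

LOPUHAÄ, H. P. (1999). Asymptotics of reweighted estimators of multivariate location and scatter. *Ann. Statist.* **27** 1638–1665.

ROUSSEEUW, P. J. and LEROY, A. M. (1987). *Robust Regression and Outlier Detection*. Wiley, New York.

RUDELSON, M. and VERSHYNIN, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.* **2015** 9594–9617.

RUPPERT, D. and CARROLL, R. J. (1980). Trimmed least squares estimation in the linear model. *J. Amer. Statist. Assoc.* **75** 828–838.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

WELSH, A. H. and RONCHETTI, E. (2002). A journey in single steps: Robust one-step M-estimation in linear regression. *J. Statist. Plann. Inference* **103** 287–310.
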